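\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Identifiability of Deep Generative Copulas from Discrete Data with Unknown Depth and Layer Widths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Discrete Encoder (DDE) copulas are designed for ordinal, count and mixed data, yet their identifiability theorem starts from the whole copula, which such data reveal only on a grid. That theorem also fixes the depth and widths, and requires two pure children per latent variable together with a separation condition. We prove strict identifiability from the distribution of the observations, with unknown depth and widths. In the first layer, response categories can replace pure children. Two conditions that are necessary even for continuous margins become sufficient, for every parameter and almost every choice of margins, once each variable with at most $s$ parents has $2^{s+1}+s$ categories. This count cannot be lowered by two. Larger explicit counts work for every margin, and margins with infinite support need no bound on $s$. In particular, two count variables can identify arbitrarily many latent variables. Among networks with two pure children per latent variable, we show that a network is identifiable under all nondegenerate margins exactly when every latent variable has at least three neighbors.
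\end{abstract}

\section{Introduction}

The hidden units of a generative model can be given a scientific meaning only if the data determine them. \citet{FG} pursue this goal with the Deep Discrete Encoder (DDE) copula, in which layers of binary latent variables drive a Gaussian vector that is observed through unknown monotone transformations. Their main theorem says that the copula determines the parameters, provided that the depth and widths are known, each latent variable has two pure children, and the remaining children separate the latent configurations.

When a margin is discrete, however, the distribution of the data reveals the copula only on a grid \citep{GN,NR}. All margins in the simulations and the survey analysis of \citet{FG} are discrete. For such margins they take identifiability as a hypothesis, their Assumption~S.1. In this paper we prove identifiability from the observed distribution itself, under weaker structural conditions and without knowledge of the architecture.

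We first study the layer next to the data. Here pure children are unnecessary if the variables have enough categories. It suffices that distinct latent configurations have distinct mean vectors, and that no variable with a parent is independent of all the others. Both conditions are necessary even when the whole copula is known. For variables with at most $s$ parents, $2^{s+1}+s$ categories suffice for almost every margin, and $2^{s+1}+s-2$ do not. We also give explicit counts that suffice for every margin.

Next, we treat the whole network. In layers with two pure children per latent variable, we replace separation by the graphical condition that each latent variable has a third neighbor, which may be a parent or a child. This condition is necessary as well. It identifies the depth, the widths and all parameters, even when every observed variable is binary.

The closest earlier results concern models without the copula layer, and most rest on the tensor method of \citet{Kruskal} and \citet{AMR}. \citet{LGa} identify parametric DDEs under the pure-child conditions above. \citet{LGb} identify one nonparametric layer, including its width, from two triangular blocks of children, a third child per latent variable and a subset condition. \citet{ZWG} obtain generic identifiability for known response families without pure children. For $K$ binary latent variables, each of these designs has at least $2K+1$ children, whereas our first-layer theorem can apply with two. \citet{Kivva} recover discrete latent structure given an oracle for the mixture components. Our three-neighbor criterion extends the ``blessing of dependence'' of \citet{Gu} from one layer in which all children are pure to deep networks with additional impure children. To pass from a grid to the copula, we use the zero-counting methods of \citet{Khovanskii} and a dimension count in the manner of \citet{Sontag}.

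Section~\ref{sec:model} reviews the model. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} discusses what remains open. All proofs are in the Supplementary Material that follows.

\section{The DDE Copula}\label{sec:model}

The model has latent layers $A^{(d)}\in\{0,1\}^{K^{(d)}}$, $d=1,\dots,D$. We allow the depth and widths to be any positive integers. The top layer has independent Bernoulli coordinates with means $\pi_k\in(0,1)$. Each lower layer has conditionally independent coordinates given the layer above, with
\begin{align}
\operatorname{logit}P(A^{(d-1)}_r=1\mid A^{(d)}=\alpha)&=\beta^{(d)}_{r0}+\sum_k\beta^{(d)}_{rk}\alpha_k,\qquad d\ge2,\\
Z_j\mid A^{(1)}=\alpha&\sim N\Bigl(\beta^{(1)}_{j0}+\sum_k\beta^{(1)}_{jk}\alpha_k,\ \gamma_j\Bigr),\qquad j=1,\dots,J.
\end{align}
The coefficients are finite and $\gamma_j>0$. We observe $Y_j=F_j^{-1}\{F_{Z_j}(Z_j)\}$, where $F_j$ is any nondegenerate distribution function. The parameter $\Theta$ collects the depth, the widths, $\pi$, $\gamma$ and the coefficients. It is always taken to be \emph{canonical}, meaning that $E(Z_j)=0$ and $\Var(Z_j)=1$.

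A nonzero slope defines an edge from a parent to a child, and we regard the parents of $Z_j$ as parents of $Y_j$. A child is \emph{pure} if it has exactly one parent. The \emph{neighbors} of a latent variable are its parents and children.

A \emph{relabeling} permutes latent variables within layers and replaces some $A^{(d)}_k$ by $1-A^{(d)}_k$. We write $\wt\Theta\sim\Theta$ when two parameters differ by a relabeling. If both have positive column sums of slopes, as \citet{FG} assume, then only permutations remain.

\paragraph*{Standardized first layer.}
Write $A=A^{(1)}$, $K=K^{(1)}$, $\eta_\alpha=P(A=\alpha)>0$, and
\[
b_{jk}=\beta^{(1)}_{jk}/\sqrt{\gamma_j},\qquad m_j(\alpha)=\sum_kb_{jk}\alpha_k,\qquad G_j(t)=E\,\Phi\{t-m_j(A)\},
\]
where $\Phi$ is the standard normal distribution function. We call $\theta=(K,\eta,b)$ the \emph{first-layer parameter}. As in Lemma~S.3 of \citet{FG}, it determines the canonical Gaussian layer through
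\begin{equation}\label{eq:canon}
\gamma_j=\frac1{1+\Var m_j(A)},\qquad \beta^{(1)}_{jk}=\sqrt{\gamma_j}\,b_{jk},\qquad \beta^{(1)}_{j0}=-\sqrt{\gamma_j}\,E\,m_j(A).
\end{equation}
Every strictly positive $\eta$ arises from some deeper layers (Lemma~\ref{lem:universal}). The conditional law of an observation is
\begin{equation}\label{eq:cond}
P(Y_j\le y\mid A=\alpha)=\Phi\{G_j^{-1}(u)-m_j(\alpha)\},\qquad u=F_j(y).
\end{equation}
Thus $Y_j$ is seen through the grid $\mathcal U_j=F_j(\R)\cap(0,1)$. Its number of categories is $L_j=|\mathcal U_j|+1$, which is infinite for continuous variables and for unbounded counts.

\section{Identifiability from the Observed Distribution}\label{sec:theory}

Throughout, $\Theta$ is the true parameter, and a tilde marks a competing parameter whose depth and widths may differ. If the two induce the same law of $Y$, they share the margins $F_j$.

\subsection{The First Layer without Pure Children}

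Fix a set $I\subseteq\{1,\dots,J\}$ and write $m_I=(m_j)_{j\in I}$. Only the variables in $I$ need many categories. The others may be binary and may have any parents.

\begin{assumption}[Distinct means and dependence]\label{ass:means}
(a) The map $m_I$ is injective on $\{0,1\}^K$. (b) For each $j\in I$, the variable $m_j(A)$ is not independent of $m_{I\setminus\{j\}}(A)$.
\end{assumption}

\begin{remark}[Double separation]
Call $\theta$ \emph{doubly separated} if $m_{I\setminus\{j\}}$ is injective for every $j\in I$. If $I$ is nonempty and its rows of $b$ are nonzero, this implies Assumption~\ref{ass:means}, because $m_j(A)$ is then a nonconstant function of $m_{I\setminus\{j\}}(A)$. Double separation holds if $I$ contains two pure children of each latent variable. It also holds if just two rows in $I$ have distinct subset sums, however large $K$ is.
\end{remark}

\begin{assumption}[Number of categories]\label{ass:levels}
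For each $j\in I$, either $L_j=\infty$, or $Y_j$ has at most $s=s_j\ge1$ parents under both parameters and one of the following holds:
\begin{enumerate}
\item[(a)] $L_j\ge2^{s+1}+s$, and the increasing vector of elements of $\mathcal U_j$ lies outside a Lebesgue null set $\mathcal N_j\subset(0,1)^{L_j-1}$;
\item[(b)] $L_j\ge4\cdot9^{s}$, and $\theta$ is doubly separated;
\item[(c)] $L_j>N(s):=2^{(s+3)(2s+5)}(2s+3)^{2s+6}$.
\end{enumerate}
\end{assumption}

The set $\mathcal N_j$ is constructed in the proof. It depends only on $\theta$, $I$, $s_j$ and $L_j$, and not on the competitor. The parent sets are unknown and may differ between the two parameters. When $\wt K\le K$, one can always take $s_j=K$.

\begin{theorem}[Identifiability of the first layer]\label{thm:first}
Suppose $\theta$ and $\wt\theta$ induce the same law of $Y$, $\theta$ satisfies Assumption~\ref{ass:means}, and Assumption~\ref{ass:levels} holds. Then $\wt K\ge K$. If $\wt K\le K$, or if $\wt m_I$ is injective, then $\wt K=K$ and $\wt\theta$ is a relabeling of $\theta$.
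\end{theorem}

For the converse, say that a parameter is \emph{unidentified} if uncountably many parameters with the same widths and graph induce the same law of $Y$. There are only finitely many relabelings, so this rules out identifiability.

\begin{theorem}[Sharpness of the first-layer conditions]\label{thm:sharp}\leavevmode
\begin{enumerate}
\item[(i)] Let $I$ be the set of nonzero rows of $b$. If Assumption~\ref{ass:means} fails, then $\theta$ is unidentified for all margins, including continuous ones.
\item[(ii)] Let $s\ge1$ and $2\le L\le2^{s+1}+s-2$. There is a parameter $\theta$ with $J=2$ that satisfies Assumption~\ref{ass:means} for $I=\{1,2\}$, gives $Y_1$ exactly $s$ parents, and is unidentified for continuous $F_2$ and almost every grid $\mathcal U_1$ with $L_1=L$.
\item[(iii)] If $\prod_jL_j<2^K$, every $\theta$ of width $K$ is unidentified.
\end{enumerate}
\end{theorem}

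\paragraph*{Interpretation.}
For margins with infinite support the two theorems give an exact criterion. Up to relabeling, $\theta$ is the only first-layer parameter of width at most $K$ that induces its law if and only if its nonzero rows satisfy Assumption~\ref{ass:means}. This covers the Poisson, zero-inflated Poisson and rounded Gamma margins simulated by \citet{FG}. Their conditions force $J\ge2K+1$, while here $J=2$ is possible for every $K$.

For ordinal data, part (ii) shows that the count $2^{s+1}+s$ is within one of the best possible. It equals five for items with one parent and ten for items with two. For example, among models whose items each have one parent, a single five-point item per latent variable suffices for almost all margins, provided no latent variable is independent of the rest. With unrestricted conditional probability tables, a single child is never enough \citep[Proposition~3.1]{Gu}. Finally, part (iii) with $J=2$ and $K=s$ shows that at least $2^{s/2}$ categories are needed even under double separation. Exponential growth in Assumption~\ref{ass:levels}(b) is therefore unavoidable.

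\subsection{The Whole Network with Unknown Depth and Widths}

Redundant latent variables can always be added to a network, so some restriction on the competitor is needed. We allow either a common structural class or a bound on its size. The \emph{width sequence} of $\Theta$ is $(K^{(1)},\dots,K^{(D)},0,0,\dots)$.

\begin{assumption}[Three neighbors from layer $d_0$ onward]\label{ass:deep}
In $\Theta$, every latent variable in a layer $d\ge d_0$ has two pure children. In addition, one of the following holds:
\begin{enumerate}
\item[(a)] each of these variables has at least three neighbors, and every latent variable of $\wt\Theta$ in a layer $d\ge d_0$ has two pure children;
\item[(b)] each of these variables has at least three children, and the width sequence of $\wt\Theta$ is lexicographically at most that of $\Theta$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Strict identifiability from the law of the data]\label{thm:main}
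Let $\Theta$ and $\wt\Theta$ induce the same law of $Y$. Suppose that either
\begin{enumerate}
\item[(A)] Assumption~\ref{ass:deep} holds with $d_0=1$, the nondegenerate margins being arbitrary; or
\item[(B)] Assumptions~\ref{ass:means} and~\ref{ass:levels} hold, $\wt K\le K$ or $\wt m_I$ is injective, and Assumption~\ref{ass:deep} holds with $d_0=2$.
\end{enumerate}
Then the two networks have the same depth and widths, and $\wt\Theta\sim\Theta$.
\end{theorem}

\begin{theorem}[Necessity of a third neighbor]\label{thm:nec}
Suppose a latent variable in layer $d$ has two pure children and no other neighbor. If $d\ge2$, then $\Theta$ is unidentified for all margins. If $d=1$, then $\Theta$ is unidentified whenever these two children are binary.
\end{theorem}

\paragraph*{Interpretation.}
Theorem~1 of \citet{FG} is a special case of (A). Their separation condition, applied to two configurations that differ in one coordinate, gives each latent variable a third child, and their known widths then give Assumption~\ref{ass:deep}(b). Case (A) reaches their conclusion from one binary split of each variable. Case (B) removes pure children from the first layer altogether. Within the class of networks having two pure children per latent variable, Theorems~\ref{thm:main} and~\ref{thm:nec} show that identifiability under all nondegenerate margins is equivalent to the three-neighbor condition.

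\section{Discussion}\label{sec:disc}

We have shown that the DDE copula is identified by the discrete data for which it was designed, and have quantified how response categories substitute for pure children. Theorem~\ref{thm:main}(A) verifies Assumption~S.1 of \citet{FG} for all nondegenerate margins, so that assumption can be deleted from their Theorem~S.1 on identification from infinitely many weak ranks. We do not address their Assumption~S.2, which concerns the extended rank likelihood itself.

Three questions remain. Our results leave the single value $L_j=2^{s+1}+s-1$ undecided. The counts that work for every margin are far above the lower bounds, and we do not know whether $O(2^s)$ categories always suffice. Finally, the lower bounds let $\eta$ vary freely, so fewer categories may be enough when the deeper layers are known to be narrow. Since Theorem~\ref{thm:first} recovers the law of $A^{(1)}$ without any assumption on those layers, it can be combined with any identifiability result for binary networks in place of Assumption~\ref{ass:deep}.

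\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{Proofs of Theoretical Results}

\subsection{Proof of Theorem~\ref{thm:first}}

The argument treats one variable $j\in I$ at a time. Covariances with the other variables give the values of an analytic curve on the grid $\mathcal U_j$. Enough values determine the curve, and the curve determines $G_j$ up to translation. Linear inversion then gives the law of $m_I(A)$, whose support determines the slopes.

Let $\phi=\Phi'$. An \emph{exponential sum} is a finite real linear combination of functions $e^{\lambda t}$, $\lambda\in\R$. We use the classical fact that $\sum_iP_i(t)e^{\lambda_it}$, with distinct real $\lambda_i$ and nonzero polynomials $P_i$, has fewer than $\sum_i(1+\deg P_i)$ real zeros \citep[Part~V]{PS}.

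\begin{lemma}[Gaussian translates on a grid]\label{lem:cheb}
Let $\mathcal M\subset\R$ be finite and $\sum_{a\in\mathcal M}c_a=0$. If $\sum_ac_a\Phi(t-a)$ has at least $|\mathcal M|-1$ distinct real zeros, then all $c_a$ vanish.
\end{lemma}

\begin{proof}
The function also tends to zero at $\pm\infty$. By Rolle's theorem, its derivative $\phi(t)\sum_ac_ae^{-a^2/2}e^{at}$ has at least $|\mathcal M|$ zeros, which forces $c=0$.
\end{proof}

Fix $s\ge1$. Let $\vartheta=(c,p,w)$, where $c\in\R^s$, $p$ is a strictly positive probability vector on $\{0,1\}^s$, and $w$ is a real vector on $\{0,1\}^s$ with sum zero. These triples form an open subset of an affine space of dimension
\[
r=2^{s+1}+s-2.
\]
Define
\[
G_\vartheta(t)=\sum_\alpha p_\alpha\Phi(t-c\cdot\alpha),\qquad
H_\vartheta(t)=\sum_\alpha w_\alpha\Phi(t-c\cdot\alpha),\qquad
V_\vartheta=H_\vartheta\circ G_\vartheta^{-1},
\]
and let $\mathcal V_s$ be the family of curves $V_\vartheta:(0,1)\to\R$. Since $G_\vartheta'>0$, the function $V_\vartheta(u)$ is jointly real analytic in $(\vartheta,u)$. It tends to zero as $u\to0$ and as $u\to1$.

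\begin{lemma}[A curve determines the latent margin]\label{lem:rigid}
If $V_\vartheta=V_{\wt\vartheta}\not\equiv0$, then $G_{\wt\vartheta}$ is a translate of $G_\vartheta$.
\end{lemma}

\begin{proof}
Write $G,H,\wt G,\wt H$ for the four functions. Translating $G$ and $H$ together preserves the curve, so we may assume that the largest component mean is zero in both $G$ and $\wt G$. We show that $G=\wt G$.

Put $h=\wt G^{-1}\circ G$, so that $G=\wt G\circ h$ and $H=\wt H\circ h$. Differentiating and dividing gives
\[
R=\wt R\circ h,\qquad\text{where } R=H'/G',\quad\wt R=\wt H'/\wt G'.
\]
Both $R$ and $\wt R$ are ratios of exponential sums. If $R$ were constant, $H$ would be a multiple of $G$, and hence zero because $H(\infty)=0$. So $R$ and $\wt R$ are nonconstant.

Write $f\asymp g$ if $|f/g|$ is bounded above and away from zero as $t\to\infty$. Every nonzero ratio of exponential sums is $\asymp e^{\lambda t}$ for some real $\lambda$. By Mills' ratio, $1-G(t)$ and $1-\wt G(t)$ are both $\asymp\phi(t)/t$. Hence
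\[
h(t)^2/2+\log h(t)=t^2/2+\log t+O(1).
\]
As $h(t)\to\infty$, the mean value theorem gives $\delta(t):=h(t)-t=O(1/t)$.

Suppose $G\ne\wt G$, and let $a$ be the largest component mean to which they give different total weights. Mills' ratio gives $G(t)-\wt G(t)\asymp\phi(t)e^{at}/t$. On the other hand,
\[
G(t)-\wt G(t)=\wt G\{h(t)\}-\wt G(t)=\delta(t)\wt G'(t_1)
\]
with $t_1=t+O(1/t)$, and $\wt G'(t_1)\asymp\phi(t)$. Therefore $\delta(t)\asymp e^{at}/t$. Since $\wt R'$ is a nonzero ratio of exponential sums, there are $\lambda\in\R$ and $t_2=t+O(1/t)$ such that
\[
R(t)-\wt R(t)=\delta(t)\wt R'(t_2)\asymp e^{(a+\lambda)t}/t.
\]
The left side is a ratio of exponential sums, so the factor $1/t$ is impossible.
\end{proof}

\begin{lemma}[Finitely many values determine a curve]\label{lem:finite}\leavevmode
\begin{enumerate}
\item[(i)] Fix $V\in\mathcal V_s$ and $n>r$. For almost every $(u_1,\dots,u_n)\in(0,1)^n$, no other member of $\mathcal V_s$ agrees with $V$ at $u_1,\dots,u_n$.
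\item[(ii)] Two distinct members of $\mathcal V_s$ agree at fewer than $N(s)$ points.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $f(\vartheta,u)=V_\vartheta(u)-V(u)$. If $f(\vartheta,\cdot)\not\equiv0$ vanishes at $u_i$, it does so to a finite order $k_i\ge1$. Every exceptional vector therefore lies in the projection of one of the countably many sets
\[
\bigl\{(\vartheta,u_1,\dots,u_n):\ \partial_u^{k_i-1}f(\vartheta,u_i)=0\ne\partial_u^{k_i}f(\vartheta,u_i),\ i=1,\dots,n\bigr\}.
\]
The Jacobian of these $n$ equations with respect to $(u_1,\dots,u_n)$ is diagonal and invertible. By the implicit function theorem, each set is covered by countably many graphs of smooth maps from open subsets of $\R^r$ to $\R^n$. The images of these maps are null because $r<n$.

(ii) Analytic functions $f_1,\dots,f_\ell$ on $\R^2$ form a \emph{Pfaffian chain} of degree $q$ if each first partial derivative of $f_i$ is a polynomial of degree at most $q$ in the coordinates and $f_1,\dots,f_i$. Khovanskii's theorem \citep{Khovanskii}, in the form given by \citet[Section~3]{GV}, implies that two equations that are affine in $f_1,\dots,f_\ell$ have at most $2^{\ell(\ell-1)/2}(2q+1)^\ell$ solutions with nonzero Jacobian. The functions
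\[
e^{c_1t},\ \dots,\ e^{c_st},\ \phi(t),\ G_\vartheta(t),\ H_\vartheta(t),
\]
followed by their analogues for $\wt\vartheta$ in a second variable $t'$, form a chain with $\ell=2s+6$ and $q=s+1$. Put $f=V_\vartheta-V_{\wt\vartheta}$. Under $u=G_\vartheta(t)$, the roots of $f(u)=\varepsilon$ correspond to the solutions of
\[
G_\vartheta(t)-G_{\wt\vartheta}(t')=0,\qquad H_\vartheta(t)-H_{\wt\vartheta}(t')=\varepsilon,
\]
and the Jacobian there is $G_\vartheta'(t)G_{\wt\vartheta}'(t')f'(u)$. Thus $f$ takes each regular value at most $N(s)$ times.

If $f\not\equiv0$, any $n$ zeros divide $(0,1)$ into $n+1$ intervals. On each, $f$ tends to zero at both ends and is not identically zero. By Sard's theorem, choose a small $\varepsilon>0$ such that $\pm\varepsilon$ are regular values. Each interval then contains at least two roots of $|f|=\varepsilon$, so $2(n+1)\le2N(s)$.
\end{proof}

Under double separation, two individual Gaussian components can be isolated. Four applications of Rolle's theorem then replace the general bound.

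\begin{lemma}[Two isolated components]\label{lem:rolle}
Let $\Delta>0$ and $c\in\R^s$, and let $x(t)$ and $y(t)$ be real linear combinations of the functions $\Phi(t-c\cdot\alpha)$, $\alpha\in\{0,1\}^s$. Suppose that $n\ge4\cdot9^s-1$, $t_1<\dots<t_n$, $z_1<\dots<z_n$, and
\[
x(t_i)=\Phi(z_i),\qquad y(t_i)=\Phi(z_i-\Delta),\qquad i=1,\dots,n.
\]
Then $z_i-t_i$ does not depend on $i$.
\end{lemma}

\begin{proof}
The points $(x(t_i),y(t_i))$ lie on the graph of $\Gamma(u)=\Phi\{\Phi^{-1}(u)-\Delta\}$. This function is strictly convex, since $\Gamma'(u)=\exp\{\Delta\Phi^{-1}(u)-\Delta^2/2\}$. Hence $x$ and $y$ are linearly independent. Write $x'=\phi P$ and $y'=\phi Q$. The exponential sums $P$ and $Q$ are also linearly independent, so $W=PQ'-P'Q\not\equiv0$.

Each of $P,Q$ has at most $2^s$ exponents. The exponents of $W$ have the form $c\cdot(\alpha+\alpha')$ with $\alpha\ne\alpha'$, so there are at most $3^s-2^s$ of them. Thus $PQW$ has $\nu\le3^s+2^s-3$ real zeros, which divide the line into $\nu+1$ open intervals.

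Suppose one of these intervals contains $n'\ge5$ of the $t_i$, and work on the segment spanned by those points. There $x$ and $y$ are strictly monotone, and they increase because the $z_i$ do. Hence $P,Q>0$ and $0<x<1$. Define
\[
\zeta=\frac1\Delta\log\frac QP+\frac\Delta2,\qquad \rho=\frac1{\zeta'}=\frac{\Delta PQ}W.
\]
The function $y-\Gamma(x)$ has at least $n'$ zeros, and its critical points are the zeros of
\[
f_1=x-\Phi(\zeta).
\]
So $f_1$ has at least $n'-1$ zeros, and $f_1'=\phi(t)P-\phi(\zeta)/\rho$ has at least $n'-2$. In particular $\rho$, whose sign is constant, is positive. The zeros of $f_1'$ are then those of
\[
f_2=\zeta^2/2-t^2/2+\log(P\rho).
\]
It follows that
\[
f_3=\rho f_2'=\zeta-t\rho+\rho P'/P+\rho'
\]
has at least $n'-3$ zeros, and that
\[
f_3'=1/\rho-\rho-t\rho'+(\rho P'/P)'+\rho''
\]
has at least $n'-4$. Substituting $\rho=\Delta PQ/W$ gives
\[
PQW^3f_3'=E_0(t)+tE_1(t),\qquad E_1=-PQW^3\rho'.
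\]
Here $E_0$ and $E_1$ are homogeneous polynomials of degree eight in $P$, $Q$ and their derivatives, and they do not depend on the interval. They are therefore exponential sums with exponents in $\{c\cdot k:k\in\{0,\dots,8\}^s\}$.

Adding over the intervals, $E_0+tE_1$ has at least
\[
n-\nu-4(\nu+1)\ \ge\ 4\cdot9^s+10-5(3^s+2^s)\ \ge\ 2\cdot9^s
\]
real zeros. Hence $E_0=E_1=0$. The same count shows that some interval has $n'\ge5$. On its segment, $f_3$, $f_2$ and $f_1$ are in turn constant with a zero, so they vanish. Also $E_1=0$ makes $\rho$ a positive constant. Thus $x(t)=\Phi(t/\rho+\kappa)$ for some $\kappa$, first on the segment and then on $\R$ by analyticity. It follows that $\rho P(t)=\phi(t/\rho+\kappa)/\phi(t)$, which is an exponential sum only if $\rho=1$. Therefore $z_i=t_i+\kappa$ for all $i$.
\end{proof}

The next lemma is the familiar greedy reconstruction of a set from its subset sums.

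\begin{lemma}[Recovery of the cube]\label{lem:cube}
Two injective affine maps from $\{0,1\}^K$ to $\R^I$ with the same range differ by a permutation and flips of the coordinates.
\end{lemma}

\begin{proof}
Choose a linear functional $\lambda$ that is injective on the range. After flips and a permutation, either map has the form $v_0+\sum_k\alpha_kv_k$ with $0<\lambda(v_1)<\dots<\lambda(v_K)$. Then $v_0$ minimizes $\lambda$ on the range. Moreover, $v_0+v_k$ minimizes $\lambda$ among the points of the range that are not of the form $v_0+\sum_{l<k}\alpha_lv_l$. So the range determines $v_0,\dots,v_K$ inductively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:first}]
\emph{Step 1: dual functions.} For $j\in I$, let $\mathcal M_j$ be the range of $m_j$. Assumption~\ref{ass:levels} gives $L_j\ge|\mathcal M_j|$. By \eqref{eq:cond} and Lemma~\ref{lem:cheb}, the conditional laws of $Y_j$ given $m_j(A)=a$, $a\in\mathcal M_j$, are linearly independent. Hence there are bounded functions $\psi_{j,a}$ with
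\begin{equation}\label{eq:dual}
E\{\psi_{j,a}(Y_j)\mid A\}=1\{m_j(A)=a\},\qquad a\in\mathcal M_j.
\end{equation}

\emph{Step 2: latent margins.} We claim that for each $j\in I$ there is $\kappa_j\in\R$ with
\begin{equation}\label{eq:shift}
G_j(t)=\wt G_j(t-\kappa_j),\qquad t\in\R.
\end{equation}
Put $s=s_j$ if $L_j<\infty$, and $s=\max(K,\wt K)$ otherwise. By Assumption~\ref{ass:means}(b), fix a value $v$ such that the event $\{m_{I\setminus\{j\}}(A)=v\}$ is not independent of $m_j(A)$. Let $\xi=\prod_{i\in I\setminus\{j\}}\psi_{i,v_i}(Y_i)$, and define
\[
V(u)=\Cov\bigl[\Phi\{G_j^{-1}(u)-m_j(A)\},\ \xi\bigr].
\]
Define $\wt V$ in the same way under the competitor, using the same function $\xi$ of the data.

Both curves belong to $\mathcal V_s$. To see this, pad the parents of $Y_j$ to a vector $A^*$ of length $s$ by adding independent fair coins with zero slopes. Then take $p$ to be the law of $A^*$ and $w_\alpha=\Cov(1\{A^*=\alpha\},\xi)$. By \eqref{eq:dual}, $\xi$ can be replaced by $1\{m_{I\setminus\{j\}}(A)=v\}$ in the definition of $V$. So $V$ does not depend on the margins, and $V\not\equiv0$ by the choice of $v$ and Lemma~\ref{lem:cheb}.

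For $u=F_j(y)\in\mathcal U_j$, conditional independence gives
\[
V(u)=\Cov(1\{Y_j\le y\},\xi)=\wt V(u).
\]
If $L_j=\infty$ or case (c) of Assumption~\ref{ass:levels} holds, Lemma~\ref{lem:finite}(ii) gives $V=\wt V$. In case (a), we have $L_j-1>r$. Define $\mathcal N_j$ to be the exceptional set of Lemma~\ref{lem:finite}(i) for $V$; then again $V=\wt V$. In these cases \eqref{eq:shift} follows from Lemma~\ref{lem:rigid}.

In case (b), put $\xi_\alpha=\eta_\alpha^{-1}\prod_{i\in I\setminus\{j\}}\psi_{i,m_i(\alpha)}(Y_i)$. Double separation gives $E(\xi_\alpha\mid A)=1\{A=\alpha\}/\eta_\alpha$. Computing the mean of $\xi_\alpha1\{Y_j\le y\}$ under both parameters yields
\[
\Phi\{G_j^{-1}(u)-m_j(\alpha)\}=\wt E\bigl[\xi_\alpha\,\Phi\{\wt G_j^{-1}(u)-\wt m_j(\wt A)\}\bigr],\qquad u\in\mathcal U_j.
\]
Choose $\alpha,\alpha'$ with $\Delta=m_j(\alpha')-m_j(\alpha)>0$. Apply Lemma~\ref{lem:rolle} to these two identities, with $t=\wt G_j^{-1}(u)$ and $z=G_j^{-1}(u)-m_j(\alpha)$. It shows that $G_j^{-1}-\wt G_j^{-1}$ equals a constant $\kappa_j$ on $\mathcal U_j$. Now $G_j(t)-\wt G_j(t-\kappa_j)$ combines at most $2^{s+1}$ translates of $\Phi$ and has at least $L_j-1\ge2^{s+1}$ zeros. Lemma~\ref{lem:cheb} gives \eqref{eq:shift}.

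\emph{Step 3: the rows in $I$.} By \eqref{eq:shift} and Lemma~\ref{lem:cheb}, $\wt m_j+\kappa_j$ has range $\mathcal M_j$. By \eqref{eq:cond}, the competitor's law of $Y_j$ given $\wt m_j(\wt A)+\kappa_j=a$ is the true law of $Y_j$ given $m_j(A)=a$. Therefore
\begin{equation}\label{eq:dual2}
\wt E\{\psi_{j,a}(Y_j)\mid\wt A\}=1\{\wt m_j(\wt A)+\kappa_j=a\}.
\end{equation}
Taking means of the products $\prod_{j\in I}\psi_{j,a_j}(Y_j)$ shows that $\wt m_I(\wt A)+\kappa_I$ and $m_I(A)$ have the same law. So $\wt m_I$ takes exactly $2^K$ values. Hence $\wt K\ge K$, with equality if and only if $\wt m_I$ is injective. In that case, Lemma~\ref{lem:cube} lets us relabel $\wt\theta$ so that $\wt m_I=m_I$ and $\kappa_I=0$. Equality of the laws then gives $\wt\eta=\eta$.

\emph{Step 4: the remaining rows.} By \eqref{eq:dual} and \eqref{eq:dual2}, under either parameter the conditional mean of $\chi_\alpha=\prod_{i\in I}\psi_{i,m_i(\alpha)}(Y_i)$ is the indicator of configuration $\alpha$. For $j\notin I$, choose $y$ with $u=F_j(y)\in(0,1)$. Comparing means of $\chi_\alpha1\{Y_j\le y\}$ gives
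\[
G_j^{-1}(u)-m_j(\alpha)=\wt G_j^{-1}(u)-\wt m_j(\alpha)\qquad\text{for all }\alpha.
\]
Subtracting the equation for $\alpha=0$ gives $\wt m_j=m_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

We first check that the alternatives constructed below are first layers of DDE copulas. The lemma is an exact version of the universal approximation property of sigmoid belief networks; compare \citet{SH}.

\begin{lemma}[Realization of latent laws]\label{lem:universal}
Every strictly positive law $\eta$ on $\{0,1\}^K$ is the law of $A^{(1)}$ in a network with $D=2$.
\end{lemma}

\begin{proof}
List the configurations as $\alpha^0,\dots,\alpha^n$. Given a strictly positive law $q$, let $X_0=1$, and let $X_1,\dots,X_n$ be independent Bernoulli variables with means $q_i/(q_0+\dots+q_i)$. The largest index $i^*$ with $X_{i^*}=1$ has law $q$. Use $X_1,\dots,X_n$ as the top layer, with
\[
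\operatorname{logit}P(A_k=1\mid X)=\lambda\sum_{i=0}^n2^i(2\alpha^i_k-1)X_i.
\]
The sum has the sign of $2\alpha^{i^*}_k-1$ and absolute value at least one. So the law $\Psi(q)$ of $A$ is continuous in $q$ and satisfies $\|\Psi(q)-q\|_1\le2Ke^{-\lambda}$. Fix a closed ball around $\eta$ inside the open simplex. For large $\lambda$, the map $q\mapsto\eta+q-\Psi(q)$ sends this ball into itself. Brouwer's theorem gives a fixed point, at which $\Psi(q)=\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) If $m_I(\alpha)=m_I(\alpha')$ for some $\alpha\ne\alpha'$, moving a small amount of mass between $\eta_\alpha$ and $\eta_{\alpha'}$ preserves the law of $Z$. If Assumption~\ref{ass:means}(b) fails at $j$, then $Z_j$ is independent of the other coordinates. This remains true when the nonzero row $j$ of $b$ is multiplied by any positive number, so the copula is unchanged.

(ii) Let $\Omega$ be an open ball of triples $\vartheta=(c,p,w)$ on which $c$ has distinct subset sums, $w\ne0$, and $|w_\alpha|<p_\alpha/2$ for all $\alpha$. Take $K=s+1$ and
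\[
m_1(A)=\sum_{k\le s}c_kA_k,\qquad m_2(A)=A_{s+1},\qquad
\eta_{(\alpha,1)}=\frac{p_\alpha}2+w_\alpha,\qquad\eta_{(\alpha,0)}=\frac{p_\alpha}2-w_\alpha.
\]
Distinct triples give distinct parameters with the same graph, and all satisfy Assumption~\ref{ass:means}. The variable $A_{s+1}$ is a fair coin. Given $A_{s+1}$, the variable $Y_2$ is independent of $Y_1$ and its law does not involve $\vartheta$. Moreover,
\[
P(Y_1\le y,\ A_{s+1}=1)=u/2+V_\vartheta(u),\qquad u=F_1(y)\in(0,1).
\]
For fixed margins with grid $u_1<\dots<u_{L-1}$, the law of $Y$ therefore depends on $\vartheta$ only through $(V_\vartheta(u_i))_{i<L}$.

Let $r_0$ be the largest rank of the Jacobian of this vector in $\vartheta$, over $\Omega$ and all grids. Then $r_0\le L-1<r$. Some minor of order $r_0$ is a nonzero analytic function of $(\vartheta,u_1,\dots,u_{L-1})$ on a connected open set, so it is nonzero almost everywhere. By Fubini's theorem, there is a $\vartheta\in\Omega$ at which it is nonzero for almost every grid. For each such grid, the rank is constant near $\vartheta$. The fiber through $\vartheta$ is then locally a manifold of dimension $r-r_0\ge1$.

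(iii) Hold the slopes and the thresholds $G_j^{-1}(u)$, $u\in\mathcal U_j$, fixed in \eqref{eq:cond}. The law of $Y$ is then a linear function of $\eta\in\R^{2^K}$ with $\prod_jL_j<2^K$ coordinates. Its kernel contains a nonzero vector, whose entries sum to zero. Small perturbations of $\eta$ along this vector preserve positivity and the law of $Y$. They preserve the margins in particular, so the fixed thresholds are still the correct quantiles of the new $G_j$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:nec}}

One lemma covers both the logistic layers and a dichotomized first layer. Its rank bound on the width is the argument of \citet{LGb}, and its last step reproves the two-child phenomenon of \citet{Gu} in the form we need.

\begin{lemma}[One layer with binary children]\label{lem:binary}
Let $A\in\{0,1\}^K$ have a strictly positive law $\eta$. Given $A=\alpha$, let binary variables $X_j$ be independent with means $g(b_{j0}+\sum_kb_{jk}\alpha_k)$, where $g:\R\to(0,1)$ is strictly increasing. Suppose each $A_k$ has two pure children, and a second model with the same link gives the same law of $X$. Then $\wt K\ge K$. If $\wt K=K$, the two models agree up to relabeling in either of the following cases:
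\begin{enumerate}
\item[(a)] each $\wt A_k$ has two pure children, and no $A_k$ with exactly two children is independent of $(A_l)_{l\ne k}$;
\item[(b)] each $A_k$ has at least three children.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: width.} Choose a pair $\{j_k,j_k'\}$ of pure children for each $A_k$, and let $O$ index the remaining children. A \emph{transversal} $T$ contains one member of each pair, and $T'$ denotes the complementary transversal. Let $\mathsf P_S$ be the table of $X_S$ given $A$, with columns indexed by $\alpha$. For a chosen child $j$, let $\mathsf Q_j$ be its invertible $2\times2$ table given its parent. Then $\mathsf P_T=\bigotimes_{j\in T}\mathsf Q_j$, and the joint table of $X_T$ and $X_{T'}$ is
\begin{equation}\label{eq:flat}
\mathsf P_T\diag(\eta)\mathsf P_{T'}^\top=\wt{\mathsf P}_T\diag(\wt\eta)\wt{\mathsf P}_{T'}^\top.
\end{equation}
The left side has rank $2^K$, so $\wt K\ge K$.

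Assume now that $\wt K=K$. Then every $\wt{\mathsf P}_T$ is invertible, which has the following consequence.
\begin{quote}
$(*)$ Members of different chosen pairs cannot be pure children of the same variable in the second model.
\end{quote}
Indeed, two such members lie in a common transversal $T$. Their four joint conditional probabilities are sums over disjoint sets of rows of $\wt{\mathsf P}_T$, and so are linearly independent. They cannot all be functions of one binary variable.

\emph{Step 2: variables with a third child.} Let $\mathcal K_3$ index the $A_k$ with at least three children, and let $\mathcal K_2$ index the others. Denote the columns of $\mathsf P_O$ and $\wt{\mathsf P}_O$ by $o_\alpha$ and $\wt o_h$; these equal $1$ if $O$ is empty. For a chosen child $j$ and a configuration $h$ of $\wt A$, let $x_{jh}$ be $\mathsf Q_j^{-1}$ times the probability vector of $X_j$ given $\wt A=h$. Its entries sum to one. Put $x_h=\bigotimes_{j\in T}x_{jh}$.

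Consider the joint table with rows indexed by $(X_T,X_O)$ and columns by $X_{T'}$. Since $\mathsf P_{T'}$ and $\wt{\mathsf P}_{T'}$ are invertible, $\mathsf P_{T\cup O}$ and $\wt{\mathsf P}_{T\cup O}$ have the same column space. Applying $\mathsf P_T^{-1}$ to the first tensor factor gives
\[
x_h\otimes\wt o_h=\sum_\alpha c_\alpha\,e_\alpha\otimes o_\alpha
\]
for some scalars $c_\alpha$, where $e_\alpha$ are the standard basis vectors. Thus $x_h(\alpha)\wt o_h=c_\alpha o_\alpha$. Both $\wt o_h$ and $o_\alpha$ are probability vectors, so
\begin{equation}\label{eq:support}
o_\alpha=\wt o_h\qquad\text{whenever }x_h(\alpha)\ne0.
\end{equation}

The support of $x_h$ is a nonempty subcube. For $k\in\mathcal K_3$, flipping $\alpha_k$ always changes $o_\alpha$, so \eqref{eq:support} forces $\alpha_k$ to be constant on this subcube. As $T$ was arbitrary, we obtain $x_{j_kh}=e_{i(h)}$ and $x_{j_k'h}=e_{i'(h)}$ for some $i(h),i'(h)\in\{0,1\}$. Multiplying the joint table of $X_{j_k}$ and $X_{j_k'}$ by the two inverse tables gives
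\[
\diag\{P(A_k=0),P(A_k=1)\}=\sum_h\wt\eta_h\,e_{i(h)}e_{i'(h)}^\top.
\]
Hence $i(h)=i'(h)$ for all $h$, and both values occur.

The second model's linear predictor for $X_{j_k}$ therefore takes exactly two values. An affine function on the cube with two or more nonzero slopes takes at least three. So $i(h)$ equals $h_l$ or $1-h_l$ for some $l$, and $j_k,j_k'$ are pure children of $\wt A_l$. By $(*)$, different $k$ give different $l$. Relabel so that $i(h)=h_k$ for each $k\in\mathcal K_3$. The chosen children of these variables now have the same conditional laws in both models. So do the children in $O$, by \eqref{eq:support}, because $o_\alpha$ depends only on $(\alpha_k)_{k\in\mathcal K_3}$. In case (b), this accounts for all children. Then \eqref{eq:flat} gives $\wt\eta=\eta$, and applying $g^{-1}$ gives equal coefficients.

\emph{Step 3: variables with exactly two children.} In case (a), the variables $\wt A_k$, $k\in\mathcal K_2$, can have children only among the $2|\mathcal K_2|$ variables not yet treated. Each has two pure children, so these variables split into pairs of pure children. By $(*)$, they are the chosen pairs. Relabel so that $j_k,j_k'$ are the pure children of $\wt A_k$, and put
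\[
\mathsf M_k=\wt{\mathsf Q}_{j_k}^{-1}\mathsf Q_{j_k},\qquad \mathsf M_k'=\wt{\mathsf Q}_{j_k'}^{-1}\mathsf Q_{j_k'}.
\]
These matrices are invertible, have column sums one, and equal the identity for $k\in\mathcal K_3$. Equation \eqref{eq:flat} becomes
\begin{equation}\label{eq:kron}
\Bigl(\bigotimes_k\mathsf M_k\Bigr)\diag(\eta)\Bigl(\bigotimes_k\mathsf M_k'\Bigr)^\top=\diag(\wt\eta).
\end{equation}
With $\mathsf C_k=(\mathsf M_k')^{-\top}$, this says that
\[
\eta_\alpha\prod_l\mathsf M_l(h_l,\alpha_l)=\wt\eta_h\prod_l\mathsf C_l(h_l,\alpha_l)\qquad\text{for all }h,\alpha.
\]

Suppose row $i$ of $\mathsf M_k$ has no zero entry, for some $k\in\mathcal K_2$. Given any $(\alpha_l)_{l\ne k}$, choose $h$ with $h_k=i$ and $\mathsf M_l(h_l,\alpha_l)\ne0$ for all $l\ne k$. Dividing the equation for $\alpha_k=1$ by that for $\alpha_k=0$ gives
\[
\frac{P(A_k=1\mid A_l=\alpha_l,\ l\ne k)}{P(A_k=0\mid A_l=\alpha_l,\ l\ne k)}
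=\frac{\mathsf C_k(i,1)\,\mathsf M_k(i,0)}{\mathsf C_k(i,0)\,\mathsf M_k(i,1)}.
\]
The right side is constant, so $A_k$ is independent of the other coordinates, contrary to (a). Thus every row of $\mathsf M_k$ has a zero, and $\mathsf M_k$ is a permutation matrix. Transposing \eqref{eq:kron} gives the same for $\mathsf M_k'$. The right side of \eqref{eq:kron} is diagonal, so $\mathsf M_k=\mathsf M_k'$. After flipping some $\wt A_k$ with $k\in\mathcal K_2$, all these matrices are the identity. The conditional laws, the coefficients and the latent laws then agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use two facts about a layer $d\ge2$ whose variables each have two pure children.

First, the coordinates of $A^{(d-1)}$ are not mutually independent. Two pure children of $A^{(d)}_k$ have covariance $\Delta\Delta'\Var(A^{(d)}_k)\ne0$, where $\Delta$ and $\Delta'$ are the changes in their conditional means when the parent is switched on.

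Second, a variable $A^{(d-1)}_k$ that has a parent is not independent of the rest of its layer. To see this, choose for each variable of layer $d$ a pure child other than $A^{(d-1)}_k$. The table of these children given $A^{(d)}$ is invertible. Independence from them would force $P(A^{(d-1)}_k=1\mid A^{(d)})$ to be constant. Consequently, Assumption~\ref{ass:deep}(a) implies the dependence condition of Lemma~\ref{lem:binary}(a) in every layer $d\ge d_0$.

We now match the layers in order. In case (B), Theorem~\ref{thm:first} matches the first-layer parameters. In case (A), choose $y_j$ with $u_j=F_j(y_j)\in(0,1)$ and put $X_j=1\{Y_j>y_j\}$. By \eqref{eq:cond}, $X$ follows the model of Lemma~\ref{lem:binary} with $g=\Phi$, slopes $b_{jk}$ and intercepts $-G_j^{-1}(u_j)$. Hence $\wt K\ge K$. The reverse inequality follows by exchanging the two models under Assumption~\ref{ass:deep}(a), and from the lexicographic bound under (b). The lemma then matches the first-layer parameters. In both cases, \eqref{eq:canon} matches the canonical Gaussian layers.

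Suppose that $d\ge2$ and that, after relabeling, the widths and coefficients of layers $1,\dots,d-1$ and the laws of $A^{(d-1)}$ agree. If $D\ge d$, the first fact shows that $A^{(d-1)}$ is not a top layer, so $\wt D\ge d$. As in the previous paragraph, $\wt K^{(d)}=K^{(d)}$. Lemma~\ref{lem:binary} with the logistic link then matches the coefficients of layer $d$ and the law of $A^{(d)}$.

If instead $D=d-1$, then $\wt D\ge d$ is excluded by the first fact under Assumption~\ref{ass:deep}(a), and by the lexicographic bound under (b). So $\wt D=D$, and the common law of the top layer gives $\wt\pi=\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Let $B$ be the latent variable, and let $X,X'$ be its children, coded as $0$ and $1$. Since $B$ has no parent, it is independent of the rest of its layer. So $(X,X')$ is independent of the other variables in the layer below. Write
\[
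E(X\mid B)=\mu+\Delta(B-EB),\qquad E(X'\mid B)=\mu'+\Delta'(B-EB).
\]
The law of $(X,X')$ is determined by $\mu$, $\mu'$ and $\Delta\Delta'\Var(B)$. For $\lambda$ near one, replacing $(\Delta,\Delta')$ by $(\lambda\Delta,\Delta'/\lambda)$ therefore preserves the law of the whole lower layer.

If $d\ge2$, the new conditional probabilities define new logistic coefficients. If $d=1$, they define new slopes and thresholds in \eqref{eq:cond}. These thresholds are the correct quantiles because $\mu$ and $\mu'$ are unchanged, and \eqref{eq:canon} gives a canonical parameter. In both cases the slope of $X$ is strictly monotone in $\lambda$, while the graph and the law of $Y$ do not change.
\end{proof}

\end{document}
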